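\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S.\arabic{slemma}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathbb{K}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Competing Likelihood Modes in\\ Template--Diffeomorphism Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

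\begin{document}
\maketitle

\begin{abstract}
Template--diffeomorphism regression fits a curve with $M$ extrema by warping a template, and expands the square root of the derivative of the warp in $p$ cosines. Price, Pati and Ning observed that its likelihood is multimodal, and left open how fast $p$ may grow with the sample size $n$. We show that the first issue limits the second. Assume Gaussian errors, a positive Lipschitz design density, a known $C^3$ template with nondegenerate extrema and nonzero end slopes, and a fixed true diffeomorphism in the model. Let $p\to\infty$ with $p^5=o(n)$. With probability tending to one, the likelihood has at least $2^M$ local maxima, one for each set of stationary points at which the square root reverses its sign. Each reversal lowers the log-likelihood by a constant multiple of $n/p^5$ and adds an asymptotically independent normal term of variance $(2/\pi^2)\log p$. Hence, in this range, the maximum likelihood estimator of the square root is consistent, up to a global sign, if and only if $p=o(n^{1/5}(\log n)^{-1/10})$. We find the limit law at the threshold. Above it, within the same range, the estimator chooses uniformly among the $2^M$ modes in the limit, and the probability that the fitted curve has exactly $M$ stationary points tends to $2^{-M}$.
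\end{abstract}

\section{Introduction}

The peaks and troughs of a regression curve are often the features that a scientist wants to report. When their number is known, it is natural to build it into the model. \citet{price2025} do so by writing
\begin{equation}\label{eq:model}
Y_i=g(\gamma(X_i))+\sigma\xi_i,\qquad \xi_i\stackrel{i.i.d.}{\sim}N(0,1),\qquad i=1,\dots,n,
\end{equation}
where the template $g$ has $M$ stationary points and $\gamma$ is an increasing warp of $[0,1]$. Following \citet{dasgupta2020}, they set $\gamma'=q^2$, where $q$ is a cosine polynomial of degree $p$ with unit norm. This square-root representation is standard in elastic shape analysis \citep{srivastava2016}.

Two questions remain open in that work. First, its Theorem~4 lets $p$ grow with $n$, but under conditions involving constants whose dependence on $p$ is not determined. One of these constants is the smallest Kullback--Leibler (KL) divergence from the truth to a distant parameter. Second, the authors find the likelihood and the posterior to be highly multimodal, and resort to many restarts. They do not describe the modes.

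General results on growing dimension do not settle these questions. The theory of \citet{spokoiny2012} takes the separation of distant parameters as an input. The critical dimensions in \citet{andresen2014} and \citet{panov2015} are powers of $n$ at which a local quadratic approximation breaks down. Work on optimization landscapes is closer. \citet{legat2023} prove that fitting a nonnegative univariate polynomial by a sum of two or more squares creates no spurious local minima, and \citet{blekherman2024} study when such minima occur on other varieties. The present model uses a single square. \citet{fan2023} exhibit spurious likelihood modes in orbit recovery. In real phase retrieval, reversing the sign of a function across a weakly measured region is a known source of instability \citep{cahill2016,alaifari2019}. We borrow this last idea. Here the weakly measured regions are the stationary points themselves, because $g'$ vanishes there.

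We give the following answers, for a known smooth template with nondegenerate extrema and a fixed true diffeomorphism (Assumptions~\ref{ass:g}--\ref{ass:w}). Reversing the sign of $q$ at a stationary point costs a KL divergence of exact order $p^{-5}$, and we identify the constant. Letting $q$ vanish at a fixed point elsewhere costs at least order $p^{-3}$. The expected log-likelihood therefore has at least $2^M$ modes for all large $p$.

This suggests that the correct mode should win as soon as $n/p^5\to\infty$, since its KL divergence from the others in the full sample then tends to infinity. Our main result is that this is false. Each mode fits the noise with its own $p$-dimensional tangent space. The projections onto two such spaces differ by order $\log p$ in squared Hilbert--Schmidt norm, so the heights of the modes differ by random amounts of order $\sqrt{\log p}$. If $p\to\infty$, $p^5=o(n)$ and $n/(p^5\sqrt{\log p})\to\tau\in[0,\infty]$, we prove that
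\[
\mathbb{P}(\text{the maximum likelihood estimator lies in the correct mode})\longrightarrow\prod_{k=1}^M\Phi\!\left(\frac{\pi\cE\nu_k\tau}{\sqrt2}\right).
\]
Here $\Phi$ is the standard normal distribution function, $\nu_k$ is an explicit signal-to-noise ratio at the $k$th stationary point, and $\cE$ is a universal constant. The same limit is the probability that the fitted warp is a diffeomorphism, and that the fitted curve has the prescribed number of stationary points.

The logarithm is the one that appears in time and frequency limiting \citep{landau1980}, and it is analogous to the orthogonality catastrophe of \citet{anderson1967}. That kernel computation is classical. The new work is to show that it governs a nonconvex likelihood. This requires an expansion of the log-likelihood, which is of size $p$ at its modes, with error $o(\sqrt{\log p})$ at the threshold, together with control over the whole parameter space.

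Section~\ref{sec:model} describes the model and its sign patterns. Section~\ref{sec:theory} states the results and the two lemmas behind them, and Section~\ref{sec:conclusion} discusses their scope. Appendix~\ref{sec:bayes} deduces a lower bound for posterior sampling. The remaining proofs are in the Supplementary Materials.

\section{Sign Patterns of the Square Root}\label{sec:model}

Section~\ref{sec:setup} fixes the model and the assumptions. Section~\ref{sec:sectors} divides the parameter space according to the signs of $q$, and Section~\ref{sec:profile} defines the constant $\cE$.

\subsection{Model Setup}\label{sec:setup}

Let $\Cp$ be the span of $\cos(j\pi x)$, $0\le j\le p$, and let $\Sp$ be its unit sphere in $L^2=L^2([0,1])$. For $q\in\Sp$ put
\[
\gamma_q(x)=\int_0^xq^2,\qquad f_q=g\circ\gamma_q .
\]
We observe \eqref{eq:model} with $\gamma=\gamma_*=\gamma_{q_*}$ and fixed $\sigma>0$, and write $f_*=f_{q_*}$.

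\begin{assumption}[Template]\label{ass:g}
The template $g\in C^3([0,1])$ is fixed and known. The zeros of $g'$ in $[0,1]$ are $0<b_1<\dots<b_M<1$, where $M\ge1$, and $g''(b_k)\ne0$ for each $k$.
\end{assumption}

\begin{assumption}[Truth]\label{ass:q}
The function $q_*$ is a fixed cosine polynomial of unit norm that is strictly positive on $[0,1]$.
\end{assumption}

\begin{assumption}[Design]\label{ass:w}
The $X_i$ are i.i.d., independent of the errors, with a strictly positive Lipschitz density $w$ on $[0,1]$.
\end{assumption}

Assumption~\ref{ass:q} is favourable to the method: the true warp is an analytic diffeomorphism, and there is no approximation error for large $p$. The stationary points of $f_*$ are $t_k=\gamma_*^{-1}(b_k)$. The log-likelihood ratio and the KL divergence per observation are
\[
\ell(q)=\frac1{2\sigma^2}\sum_{i=1}^n\big\{(Y_i-f_*(X_i))^2-(Y_i-f_q(X_i))^2\big\},\qquad
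\KL(q)=\frac1{2\sigma^2}\int_0^1(f_q-f_*)^2w .
\]
A maximum likelihood estimator (MLE) is any maximizer $\hat q$ of $\ell$ over $\Sp$.

\subsection{Parameterizing the Signs}\label{sec:sectors}

\citet{price2025} use the coordinates
\[
q_\beta(x)=\cos\|\beta\|+\frac{\sin\|\beta\|}{\|\beta\|}\sum_{j=1}^p\beta_j\sqrt2\cos(j\pi x),\qquad\|\beta\|<\pi ,
\]
which cover $\Sp\setminus\{-1\}$. These coordinates are not identifiable as they stand. For $\beta\neq0$, the vector $-(\pi-\|\beta\|)\beta/\|\beta\|$ gives $-q_\beta$, and hence the same warp. We remove this harmless ambiguity by using the distance
\[
d(q,\tilde q)=\min\{\|q-\tilde q\|_{L^2},\|q+\tilde q\|_{L^2}\}.
\]
We call $\hat q$ \emph{consistent} if $d(\hat q,q_*)\to0$ in probability. This is the same as Euclidean consistency of the representative $\hat\beta$ with $\|\hat\beta\|\le\pi/2$.

Local changes of sign are more serious. Fix points $0<x_0<t_1<x_1<\dots<t_M<x_M<1$.

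\begin{definition}[Sectors and Walls]
For $A\subseteq\{1,\dots,M\}$ let $s_A(x)=(-1)^{\#\{k\in A:\,t_k\le x\}}$. The sector $\cQ_A$ and the wall $\cW$ are
\begin{align*}
\cQ_A&=\{q\in\Sp: s_A(x_j)q(x_j)\ge0\text{ for }j=0,\dots,M\},\\
\cW&=\{q\in\Sp:|q(x_j)|\le q_*(x_j)/2\text{ for some }j\}.
\end{align*}
\end{definition}

The compact sets $\pm\cQ_A$ cover $\Sp$, and their boundaries and pairwise intersections lie in $\cW$. The truth belongs to $\cQ_\emptyset$. If $A\ne\emptyset$, every $q\in\cQ_A$ has a zero in $(0,1)$. Moreover, with $b_0=0$ and $b_{M+1}=1$,
\begin{equation}\label{eq:sep}
d(s_Aq_*,q_*)\ge\varepsilon_*:=2\min_{0\le k\le M}(b_{k+1}-b_k)^{1/2}\qquad(A\neq\emptyset).
\end{equation}

\subsection{The Shape of a Sign Change}\label{sec:profile}

A polynomial of degree $p$ can reverse its sign over a distance of order $1/p$. The next definition describes such a reversal after magnification by $p$. By the spectrum of a function we mean the support of its Fourier transform, in angular frequency.

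\begin{definition}[Profiles]
A profile is a function $Q:\mathbb{R}\to\mathbb{R}$ such that $Q'$ is a Schwartz function with spectrum in $(-\pi,\pi)$, $Q(\pm\infty)=\pm1$, and $\int_{\mathbb{R}}(Q^2-1)=0$. Its displacement and energy are
\[
G(y)=\int_{-\infty}^y(Q^2-1),\qquad E(Q)=\int_{\mathbb{R}}\big(2yG(y)+G(y)^2\big)^2dy .
\]
We let $\cE$ be the infimum of $E(Q)$ over all profiles.
\end{definition}

The energy is the squared distance between the parabola $y^2$ and its warped version $(y+G(y))^2$. The model enters the limits only through
\[
\nu_k=\frac{w(t_k)f_*''(t_k)^2}{8\sigma^2},\qquad\nu_A=\sum_{k\in A}\nu_k .
\]

\section{Asymptotic Analysis}\label{sec:theory}

We first treat the expected log-likelihood and then the likelihood itself. The positive constants $c$ and $C$ do not depend on $n$ or $p$.

\subsection{Modes of the Expected Log-Likelihood}

\begin{theorem}\label{thm:pop}
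We have $0<\cE<\infty$. Under Assumptions~\ref{ass:g}--\ref{ass:w}, as $p\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $p^5\min_{\cQ_A}\KL\to\cE\nu_A$ for every $A$, and every minimizer is within $Cp^{-1/2}$ of $s_Aq_*$ in $L^2$;
\item $\min_{\cW}\KL\ge cp^{-3}$;
\item $p^5\inf\{\KL(q):q\in\Sp,\ d(q,q_*)\ge\varepsilon\}\to\cE\min_k\nu_k$ for every fixed $\varepsilon\in(0,\varepsilon_*)$.
\end{enumerate}
\end{theorem}

By (i) and (ii), for large $p$ the minimum over each sector is attained in its interior. Thus $\KL$ has at least $2^M$ local minima, with pairwise different warps. Part (iii) gives the exact decay of the separation between the truth and parameters at a fixed distance from it. It has an immediate consequence for all estimators.

\begin{corollary}\label{cor:lecam}
Under Assumptions~\ref{ass:g}--\ref{ass:w}, let $p\to\infty$ and $n=O(p^5)$. Let $q_p^\dagger$ minimize $\KL$ over $\cQ_{\{1\}}$. No estimator is consistent in the distance $d$ both when the truth is $q_*$ and when it is $q_p^\dagger$.
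\end{corollary}

\begin{proof}
By Theorem~\ref{thm:pop} and \eqref{eq:sep}, $d(q_p^\dagger,q_*)\ge\varepsilon_*-o(1)$, while $n\KL(q_p^\dagger)\le C$. The two error probabilities of any test then sum to at least $e^{-C}/2$ \citep[Lemma~2.6]{tsybakov2009}.
\end{proof}

The second truth in this corollary belongs to the model and converges in $L^2$, but it changes sign. We now show that the MLE fails at a smaller dimension, and at the fixed positive truth $q_*$ itself.

\subsection{Modes of the Likelihood and Consistency of the MLE}

Put $N=n/p^5$ and $L_A=\max_{\cQ_A}\ell$, and let $\hat q_A$ be any point of $\cQ_A$ at which $L_A$ is attained.

\begin{theorem}\label{thm:modes}
Suppose Assumptions~\ref{ass:g}--\ref{ass:w} hold, $p\to\infty$ and $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, $\|\hat q_A-s_Aq_*\|_{L^2}\le Cp^{-1/2}$ and $\|\gamma_{\hat q_A}-\gamma_*\|_\infty\le C/p$ for every $A$. In addition, $\|\hat q_\emptyset-q_*\|_\infty=o_P(1)$.
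\item With probability tending to one, $\max_{\cW}\ell\le\min_AL_A-cn/p^3$. In particular, each $\hat q_A$ is then a local maximizer of $\ell$ on $\Sp$.
\item There are random vectors $(Z_{n,1},\dots,Z_{n,M})$, converging in law to the standard normal distribution on $\mathbb{R}^M$, such that for every $A$
\begin{equation}\label{eq:heights}
L_A-L_\emptyset=\sum_{k\in A}\left(\frac{\sqrt{2\log p}}{\pi}\,Z_{n,k}-\cE\nu_kN\right)+o_P(N).
\end{equation}
\end{enumerate}
\end{theorem}

The sum in \eqref{eq:heights} has no interaction terms, so the likelihood decides separately at each stationary point whether to reverse the sign. By (ii), with probability tending to one there is exactly one set $\hat A$ such that $\hat q\in\pm\cQ_{\hat A}$.

\begin{theorem}\label{thm:mle}
Suppose Assumptions~\ref{ass:g}--\ref{ass:w} hold, $p\to\infty$ and $p^5=o(n)$.
\begin{enumerate}[label=(\roman*)]
\item If $n/(p^5\sqrt{\log p})\to\tau\in[0,\infty]$, then the events $\{k\in\hat A\}$, $1\le k\le M$, are asymptotically independent, with limiting probabilities $\Phi(-\pi\cE\nu_k\tau/\sqrt2)$.
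\item In that case each of the following events has probability tending to $\prod_{k=1}^M\Phi(\pi\cE\nu_k\tau/\sqrt2)$:
\begin{itemize}
\item $d(\hat q,q_*)\le\varepsilon$, for any fixed $\varepsilon\in(0,\varepsilon_*)$;
\item $\gamma_{\hat q}'>0$ on $[0,1]$, so that the fitted warp is a diffeomorphism;
\item $f_{\hat q}'$ has exactly $M$ zeros in $(0,1)$.
\end{itemize}
\item The MLE is consistent if and only if $p=o\big(n^{1/5}(\log n)^{-1/10}\big)$.
\end{enumerate}
\end{theorem}

For example, take $p\sim n^{1/5}(\log n)^{-1/20}$. By Theorem~\ref{thm:pop}(iii), the KL divergence of the full sample from the truth to every distant parameter tends to infinity uniformly. Yet $\tau=0$, so $\hat A$ is asymptotically uniform over all $2^M$ sets. For a fixed template the extra stationary points of the fit are points of inflection, so the number of its extrema is still $M$.

The theorems also indicate a remedy. The set $\{q\in\Sp:q\ge0\}$ lies in $\cQ_\emptyset$ and, by Theorem~\ref{thm:modes}(i), contains $\hat q_\emptyset$ with probability tending to one. Maximum likelihood under the constraint $q\ge0$ is therefore consistent throughout the range of Theorem~\ref{thm:mle}.

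\subsection{Auxiliary Results}

Given a profile $Q$ and a set $A$, we construct a polynomial $\bar q_A$ that follows $s_Aq_*$ and changes sign with shape $Q$. The linearization of the model at $\bar q_A$ is a $p$-dimensional subspace of $\mathbb{R}^n$. Let $\Pi_A$ be the orthogonal projection onto it, defined precisely in Section~\ref{sec:expansion}, and let $\xi=(\xi_1,\dots,\xi_n)^T$. The first lemma splits $L_A$ into the gain from fitting noise and the cost of the sign changes.

\begin{lemma}\label{lem:height}
Under the conditions of Theorem~\ref{thm:modes}, for every profile $Q$ and every $A$,
\[
\cE\nu_A-o_P(1)\le\frac{\tfrac12\xi^T\Pi_A\xi-L_A}{N}\le E(Q)\nu_A+o_P(1).
\]
\end{lemma}

The second lemma compares the projections in the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:hs}
Put $B_k=\Pi_{\{k\}}-\Pi_\emptyset$. Under the conditions of Theorem~\ref{thm:modes}, the following hold uniformly on a set of designs of probability tending to one. For each fixed $\alpha\in\mathbb{R}^M$ and each $A$,
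\[
\Big\|\sum_{k=1}^M\alpha_kB_k\Big\|_{\HS}=\frac2\pi|\alpha|\sqrt{\log p}+O(1),\qquad
\Big\|\Pi_A-\Pi_\emptyset-\sum_{k\in A}B_k\Big\|_{\HS}=O(1).
\]
Replacing $Q$ by another profile changes $\Pi_A$ by $O(1)$ in this norm.
\end{lemma}

Given these lemmas, \eqref{eq:heights} follows from the central limit theorem for Gaussian quadratic forms.

\section{Conclusion}\label{sec:conclusion}

The square-root parameterization contains more than diffeomorphisms, and under Assumptions~\ref{ass:g}--\ref{ass:w} the extra elements produce a likelihood mode for every subset of the stationary points. Among sequences with $p\to\infty$ and $p^5=o(n)$, competition between these modes determines exactly when the unconstrained MLE is consistent. The threshold is smaller, by a factor $(\log n)^{1/10}$, than the one suggested by KL separation.

The results have several limits. When $n=O(p^5)$ we prove only the two-point bound of Corollary~\ref{cor:lecam}, and not inconsistency at each fixed truth. The failure in Theorem~\ref{thm:mle} concerns the coefficients and the shape guarantee. By Theorem~\ref{thm:modes}(i), all $2^M$ modes still locate the extrema to within $O(1/p)$, and we have not found the limit law of these locations at a wrong mode. We do not count all modes or evaluate $\cE$ numerically. Finally, as in the theory of \citet{price2025}, the template is known and thrice differentiable, which excludes the estimated Hermite templates used in their computations.

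\appendix

\section{Bayesian Case}\label{sec:bayes}

The wall between the modes also obstructs local samplers. Give $\beta$ the uniform prior on $\{\|\beta\|<\pi\}$, and let $\varpi$ be the posterior law of $q_\beta$.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:modes}, the following holds with probability tending to one. Take any $A$ and any Markov chain with invariant law $\varpi$ whose steps have $L^2$ length at most $(\min q_*)/(4\sqrt p)$. If the chain starts from $\varpi(\cdot\mid\cQ_A)$, the probability that it leaves $\cQ_A$ within $\exp(cn/p^3)$ steps is at most $\exp(-cn/p^3)$.
\end{corollary}

\begin{proof}
For $u\in\Cp$ we have $\|u\|_\infty\le\sqrt{2p+1}\,\|u\|_{L^2}$. Hence the chain can leave $\cQ_A$ only from a point of $\cW$. Its law at each time is at most $\varpi/\varpi(\cQ_A)$, so it leaves within $J$ steps with probability at most $J\varpi(\cW)/\varpi(\cQ_A)$.

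On the event in Theorem~\ref{thm:modes}(ii), the ball of radius $1/n$ about $\hat q_A$ in $\Sp$ lies in $\cQ_A$. On this ball $f_q$ varies by $O(1/n)$ uniformly, so $\ell\ge L_A-O_P(1)$. The ball has prior mass at least $(2\pi n)^{-p}$, because $\beta\mapsto q_\beta$ is $1$-Lipschitz. Thus
\[
\log\{\varpi(\cW)/\varpi(\cQ_A)\}\le-cn/p^3+p\log(2\pi n)+O_P(1).
\]
Since $p^4\log n=o(n)$, the claim follows with a smaller $c$.
\end{proof}

\section{Supplementary Materials}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Rescaling and Stability of the Warp}

Dividing $Y_i$ and $g$ by $\sigma$, we take $\sigma=1$. Throughout, $p$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $g,q_*,w$ and the $x_j$, and on the profile once one has been chosen.

We substitute $y=px$ and regard $q,q_*,w,s_A$ as functions on $I=[0,p]$, without renaming them. Integrals, the $L^2$ norm $\|\cdot\|$ and the norms $\|\cdot\|_s$ refer to Lebesgue measure on $I$ unless stated otherwise. Thus $\|q\|^2=p$ for $q\in\Sp$. The symbol $\|\cdot\|_{L^2}$ keeps its original meaning, and $\langle\phi,\psi\rangle_w=\int\phi\psi w$. A polynomial is a sine or cosine polynomial in $\pi y/p$. Define
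\begin{gather*}
T_k=pt_k,\qquad r(y)=1+\min_k|y-T_k|,\qquad\Gamma_q(y)=\int_0^yq^2,\qquad\Gamma_*=\Gamma_{q_*},\\
g_p(u)=p^2g(u/p),\qquad a=g_p'(\Gamma_*),\qquad F_q=g_p(\Gamma_q)-g_p(\Gamma_*).
\end{gather*}
Then $p^5\KL(q)=\frac12\|F_q\|_w^2$. The functions $g_p''$, $g_p'''$ and $a'$ are bounded, and $|a|\asymp r-1$. We repeatedly use
\[
r(y)\le r(z)(1+|y-z|),\qquad|\{r\le\lambda\}|\le2M\lambda,\qquad\int r^{-s}=O(1)\quad(s>1).
\]

\begin{slemma}\label{lem:poly}
Let $\phi$ be a polynomial of degree at most $4p$, let $0\le\alpha\le1$ and $s\in\{2,6\}$. Then
\[
\|r^\alpha\phi'\|_s+\|r^\alpha\phi\|_\infty\lesssim\|r^\alpha\phi\|_s .
\]
There is a fixed $\delta\in(0,1/2)$ such that $\|r^\alpha\phi\|\le2\|r^\alpha\phi1_{I\setminus B}\|$ for every set $B$ with $|B|\le\delta$.
\end{slemma}

\begin{proof}
Extend $r$ to an even $2p$-periodic function, which is still $1$-Lipschitz. Let $k$ be a Schwartz function whose Fourier transform is one on $[-4\pi,4\pi]$. Then $\phi=\phi*k$, so for $i=0,1$,
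\[
r(y)^\alpha|\phi^{(i)}(y)|\le\int_{\mathbb{R}}r(z)^\alpha|\phi(z)|\,(1+|y-z|)\,|k^{(i)}(y-z)|\,dz .
\]
The periodized kernel is bounded in $L^1$ and $L^\infty$ of the circle $\mathbb{R}/2p\mathbb{Z}$, uniformly in $p$. Young's inequality gives the first claim. The second follows from $\int_Br^{2\alpha}\phi^2\lesssim|B|\,\|r^\alpha\phi\|^2$.
\end{proof}

Call $\Gamma_0$ a \emph{reference warp} if $\Gamma_0-\Gamma_*$ is a sine polynomial of degree at most $2p$, $|\Gamma_0-\Gamma_*|\le1$, and $q_*^2/2\le\Gamma_0'\le2q_*^2$. For such a $\Gamma_0$ and $q\in\Sp$, write
\begin{equation}\label{eq:DRV}
\Delta=\Gamma_q-\Gamma_0,\qquad R=\|r\Delta\|,\qquad V=g_p(\Gamma_q)-g_p(\Gamma_0)=\Sigma\Delta,
\end{equation}
where $\Sigma=\int_0^1g_p'(\Gamma_0+\theta\Delta)\,d\theta$. Note that $\Delta$ is a sine polynomial of degree at most $2p$.

\begin{slemma}\label{lem:stab}
Uniformly over reference warps and $q\in\Sp$:
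\begin{enumerate}[label=(\alph*)]
\item $\|r\Delta'\|+\|r\Delta\|_\infty+\|r\Delta'\|_\infty\lesssim R$;
\item if $q$ has a zero then $R\gtrsim1$, and if $q\in\cW$ then $R\gtrsim p$;
\item if $q\in\cQ_A$ then $s_Aq>0$ on $\{r\ge C(1+R)\}$;
\item $\|V\|\asymp R$ and $\|V'\|\lesssim R$.
\end{enumerate}
\end{slemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:poly}. If $|q(y)|\le q_*(y)/2$, then $|\Delta'(y)|\ge q_*(y)^2/4$, so $r(y)\le C_1R$ by (a). Since $r(px_j)\gtrsim p$, this proves (b).

For (c), let $\lambda=2+C_1R$, so that $q$ has no zero in $\{r\ge\lambda\}$. If $\lambda\le\min_jr(px_j)$, this set consists of $M+1$ intervals. Each contains one point $px_j$ and no $T_k$, so $s_Aq>0$ on it. Otherwise $\lambda\gtrsim p$, and $\{r\ge C\lambda\}$ is empty for a large constant $C$.

For (d), we first show that any function $S$ with $|\{|S|\le\lambda\}|\lesssim\lambda$ for all $\lambda>0$ satisfies
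\begin{equation}\label{eq:sublevel}
\|\Delta\|+\|\Delta^2\|\lesssim\|S\Delta\|.
\end{equation}
The bound on $\|\Delta\|$ is the last part of Lemma~\ref{lem:poly}. Let $H=\|\Delta\|_\infty$. Since $\Delta'\ge-C$ and $\Delta$ vanishes at both ends of $I$, we have $|\Delta|\ge H/2$ on an interval of length $cH$. This interval lies to the right of a positive extreme value, or to the left of a negative one. On half of it $|S|\gtrsim H$, so $H^5\lesssim\|S\Delta\|^2$. Therefore
\[
\int\Delta^4\le\|S\Delta\|^2+H^4|\{|S|\le H\}|\lesssim\|S\Delta\|^2,
\]
which proves \eqref{eq:sublevel}.

Now $|\Sigma-a|\lesssim1+|\Delta|$, so $|V|\lesssim r|\Delta|+\Delta^2$. Also
\[
|V'|=\big|g_p'(\Gamma_q)\Delta'+\{g_p'(\Gamma_q)-g_p'(\Gamma_0)\}\Gamma_0'\big|\lesssim r|\Delta'|+|(\Delta^2)'|+|\Delta| .
\]
Lemma~\ref{lem:poly} and \eqref{eq:sublevel} with $S=r$ give $\|V\|+\|V'\|\lesssim R$.

For the lower bound, suppose first that $H\le\epsilon p$. Choose a small constant $\epsilon'$, and then $\epsilon$ much smaller. On $|y-T_k|\le\epsilon'p$, the function $g_p''(\Gamma_0+\theta\Delta)$ has a fixed sign and is bounded away from zero. As $\Gamma_0'+\theta\Delta'\ge(1-\theta)\Gamma_0'$, we get $|\Sigma'|\gtrsim1$ there. Elsewhere $|\Sigma|\gtrsim p$. So \eqref{eq:sublevel} applies with $S=\Sigma$. Since $r\lesssim1+|\Sigma|+|\Delta|$, we obtain $R\lesssim\|\Delta\|+\|V\|+\|\Delta^2\|\lesssim\|V\|$.

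Suppose next that $H>\epsilon p$. As $R\lesssim p^{5/2}$, it suffices to show that $\|V\|\gtrsim p^{5/2}$. If this failed along a sequence $p\to\infty$, there would be increasing maps $\gamma_j:[0,1]\to[0,1]$ with $\|\gamma_j-\gamma_*\|_\infty\ge\epsilon/2$ and $g\circ\gamma_j\to f_*$ in $L^2$. By Helly's theorem, a subsequence of $\gamma_j\circ\gamma_*^{-1}$ converges pointwise to a nondecreasing $\psi$, and $g\circ\psi=g$ almost everywhere. Computing variations along partitions taken from this set of full measure gives, for $0<u<1$,
\[
\int_0^u|g'|\le\int_0^{\psi(u)}|g'|,\qquad\int_u^1|g'|\le\int_{\psi(u)}^1|g'| .
\]
Hence $\psi(u)=u$. By monotonicity the convergence is uniform, which is a contradiction.
\end{proof}

\subsection{Approximation by Profiles}

In this subsection, integrals and norms are over $\mathbb{R}$.

\begin{slemma}\label{lem:dense}
Profiles exist. Moreover, let $Q$ and $G$ be bounded real smooth functions such that $Q$ has spectrum in $[-\pi,\pi]$, $G'=Q^2-1$, and both $yG$ and $y(Q-\sgn y)$ are square integrable. Then $\int(2yG+G^2)^2\ge\cE$.
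\end{slemma}

\begin{proof}
Fix an even Schwartz function $\chi\ge0$ with spectrum in $[-1,1]$ and $\chi(0)=1$. Let $S$ be the primitive of a multiple of $\chi$ with $S(\pm\infty)=\pm1$. The integral of $S^2(1+\lambda\chi)^2-1$ is negative at $\lambda=0$ and tends to infinity with $\lambda$. So $Q_0=S(1+\lambda\chi)$ is a profile for some $\lambda$. Let $G_0$ be its displacement.

Replacing $(Q,G)$ by $(Q(\cdot/s),sG(\cdot/s))$ multiplies the energy by $s^5$. Letting $s\downarrow1$, we may assume that the spectrum of $Q$ lies in $(-\pi,\pi)$. Put $u=Q-Q_0$, $H=G-G_0$, $\chi_L=\chi(\cdot/L)$ and
\[
Q_L=Q_0+\chi_Lu+\lambda\chi_LQ_0,
\]
where $\lambda$ is now to be chosen. All derivatives of $u$ are bounded by Bernstein's inequality, so $Q_L-Q_0$ is a Schwartz function. For large $L$ its spectrum lies in $(-\pi,\pi)$. Since $H'=2Q_0u+u^2$, we have $Q_L^2-1=(G_0+\chi_LH)'+\rho_0+\rho_1$, where
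\[
\rho_0=(\chi_L^2-\chi_L)u^2-\chi_L'H,\qquad\rho_1=2\lambda\chi_LQ_0(Q_0+\chi_Lu)+\lambda^2\chi_L^2Q_0^2 .
\]
Let $\omega_L=(1+|y|/L)^2$. Because $\chi(0)=1$ and $\chi'(0)=0$,
\[
\int\omega_L|\rho_0|\lesssim L^{-2}\int y^2u^2+L^{-2}\int\frac{|yH|}{1+|y|/L}=o(L^{-3/2}).
\]
For the last step, split the integral at $|y|=\sqrt L$ and apply the Cauchy--Schwarz inequality.

Next, $\int\rho_1=\lambda L(2\int\chi+o(1))+O(\lambda^2L)$. We can therefore choose $\lambda=o(L^{-5/2})$ with $\int(\rho_0+\rho_1)=0$, and then $Q_L$ is a profile. Also $\int\omega_L|\rho_1|=o(L^{-3/2})$. Integrating from $-\infty$ when $y\le0$ and from $+\infty$ when $y>0$, we see that the primitive of $\rho_0+\rho_1$ is bounded by $o(L^{-3/2})/\omega_L$. Since $\|(1+|y|)/\omega_L\|=O(L^{3/2})$, the displacement $G_L$ of $Q_L$ is uniformly bounded and satisfies $\|(1+|y|)(G_L-G)\|\to0$. Hence $E(Q_L)\to\int(2yG+G^2)^2$.
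\end{proof}

\subsection{The Cost of a Sign Pattern and Proof of Theorem~\ref{thm:pop}}

We match a construction with a compactness bound, as in the variational theory of transition layers \citep{modica1987}. Fix $A$ and a profile $Q$ with displacement $G$. Put $\epsilon_k=s_A(T_k)$ and $\mu_k=\gamma_*'(t_k)$, so that $f_*''(t_k)=g''(b_k)\mu_k^2$.

\paragraph{A polynomial with the prescribed signs.}
Define $S_A$ by $S_A(0)=1$ and
\[
S_A'(y)=\sum_{k\in A}\epsilon_k\sum_{j\in\mathbb{Z}}\big\{Q'(y-T_k-2jp)-Q'(-y-T_k-2jp)\big\}.
\]
The right side is odd and $2p$-periodic. By Poisson summation, $\bar q_A=q_*S_A$ is a cosine polynomial of degree at most $\theta p$, for a fixed $\theta<1$. On $I$,
\[
S_A=s_A+\sum_{k\in A}\epsilon_k(Q-\sgn)(\cdot-T_k)+O(p^{-10}),
\]
with the convention $\sgn0=1$. Let $G_A$ be $\sum_{k\in A}\mu_kG(\cdot-T_k)$ minus the affine function, of size $O(p^{-10})$, that makes $G_A(0)=G_A(p)=0$. Put $e_A=\bar q_A^2-q_*^2-G_A'$. Since $G$ is a Schwartz function and $q_*'=O(1/p)$,
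\begin{equation}\label{eq:ref}
|\bar q_A-s_Aq_*|+|G_A|\lesssim r^{-4},\qquad|e_A|\lesssim p^{-1}r^{-2}.
\end{equation}
The analytic function $Q$ has finitely many real zeros and nonzero limits. Hence, with $\delta$ from Lemma~\ref{lem:poly} and a small constant $c$,
\begin{equation}\label{eq:small}
|\{|\bar q_A|\le c\}|\le\delta .
\end{equation}

\paragraph{Local correction of mass.}
For $z\in I$ there is a cosine polynomial $K_z$ of degree at most $(1-\theta)p$ with $K_z(y)\asymp(1+|y-z|)^{-4}$ on $I$. Indeed, on the circle $\mathbb{R}/2p\mathbb{Z}$ let $\omega(y)=(1+|y|)^{-4}$. The Jackson kernel $J$ of that degree is a probability density with $J\lesssim\omega$, so $J*\omega\asymp\omega$. Take $K_z(y)=(J*\omega)(y-z)+(J*\omega)(y+z)$. Now set
\[
h_z=\frac{\bar q_AK_z}{\int\bar q_A^2K_z}\in\Cp,\qquad k_z(y)=1_{\{y\ge z\}}-\int_0^y\bar q_Ah_z .
\]
The denominator is bounded below by \eqref{eq:small}, and $\int\bar q_Ah_z=1$. Thus
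\begin{equation}\label{eq:kernels}
|h_z(y)|\lesssim(1+|y-z|)^{-4},\qquad|k_z(y)|\lesssim(1+|y-z|)^{-3}.
\end{equation}
Define $\sT\phi=\int\phi(z)h_z\,dz\in\Cp$ and $\sU\phi=\int\phi(z)k_z\,dz$. Then
\begin{equation}\label{eq:TU}
\sU\phi(y)=\int_0^y(\phi-\bar q_A\sT\phi),\qquad\sU\phi(p)=0 .
\end{equation}
By \eqref{eq:kernels}, $|\phi|\le r^{-8/5}$ implies $|\sT\phi|+|\sU\phi|\lesssim r^{-8/5}$.

\paragraph{The cost relative to a perturbed warp.}
Let $\mathcal H_A=\{h\in\Cp:\int\bar q_Ah=0\}$. For $h\in\mathcal H_A$ put
\[
D_h(y)=2\int_0^y\bar q_Ah,\qquad[h]=\|r^{4/5}h\|_\infty+\|r^{4/5}D_h\|_\infty .
\]
If $[h]$ is small, $\Gamma_0=\Gamma_*+D_h$ is a reference warp. With $V$ as in \eqref{eq:DRV}, let $m_A(h)=\min_{q\in\cQ_A}\frac12\|V\|_w^2$. If $q\in\cQ_A$ and $R=O(1)$, then $|q^2-q_*^2|=|\Delta'+D_h'|\lesssim r^{-4/5}$. By Lemma~\ref{lem:stab}(c), also $|q-s_Aq_*|\lesssim r^{-4/5}$. In the original scale, this shows that
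\begin{equation}\label{eq:close}
q\in\cQ_A,\ R=O(1)\quad\Longrightarrow\quad\|q-s_Aq_*\|_{L^2}\lesssim p^{-1/2},\quad\|\gamma_q-\gamma_*\|_\infty\lesssim p^{-1}.
\end{equation}

\begin{slemma}\label{lem:cost}
Along any sequence with $p\to\infty$, $h\in\mathcal H_A$ and $[h]\to0$,
\[
\cE\nu_A\le\liminf m_A(h)\le\limsup m_A(h)\le E(Q)\nu_A .
\]
\end{slemma}

\begin{proof}
We have $\Gamma_0(T_k+y)-pb_k\to\mu_ky$ and $\Gamma_0'(T_k+y)\to\mu_k$ for each $y$. Hence, by Taylor's formula,
\begin{equation}\label{eq:limitV}
\Delta(T_k+y)\to\mu_k\tilde G(y)\quad\Longrightarrow\quad V(T_k+y)\to\tfrac12f_*''(t_k)\{2y\tilde G(y)+\tilde G(y)^2\}.
\end{equation}

For the upper bound, let $\epsilon=[h]+p^{-1/2}$. On $\{u\in\Cp:\|r^{4/5}u\|_\infty\le2\epsilon\}$ we have $|u^2+e_A|\lesssim\epsilon^2r^{-8/5}$. The map $u\mapsto h-\frac12\sT(u^2+e_A)$ therefore sends this set into itself, with Lipschitz constant $O(\epsilon)$. Let $u$ be its fixed point and $q=\bar q_A+u$. By \eqref{eq:TU},
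\[
q^2=q_*^2+D_h'+G_A'+\{\sU(u^2+e_A)\}'.
\]
Integration gives $\int q^2=p$. The signs of $q$ at the points $px_j$ are those of $s_A$, so $q\in\cQ_A$. For this $q$ we have $\Delta=G_A+O(\epsilon^2r^{-8/5})$, and so $|V|\lesssim r^{-3/5}$. Then \eqref{eq:limitV} and dominated convergence around each $T_k$ give $\frac12\|V\|_w^2\to E(Q)\nu_A$.

For the lower bound, take minimizers $q$ along a subsequence that attains the lower limit. Then $R=O(1)$ by the upper bound and Lemma~\ref{lem:stab}(d), and $q$ is uniformly bounded by Lemma~\ref{lem:stab}(a). By Bernstein's inequality and the Arzel\`a--Ascoli theorem, along a further subsequence and for every $k\in A$,
\[
\epsilon_k\mu_k^{-1/2}q(T_k+\cdot)\to\tilde Q_k,\qquad\mu_k^{-1}\Delta(T_k+\cdot)\to\tilde G_k
\]
locally uniformly. The limits are bounded, $\tilde Q_k$ has spectrum in $[-\pi,\pi]$, and $\tilde G_k'=\tilde Q_k^2-1$. By Lemma~\ref{lem:stab}(a), $y\tilde G_k$ and $y\tilde G_k'$ are square integrable. By Lemma~\ref{lem:stab}(c), $y\tilde Q_k(y)\ge0$ for large $|y|$, and there $|\tilde Q_k-\sgn|\le|\tilde G_k'|$. So Lemma~\ref{lem:dense} applies to each pair, and \eqref{eq:limitV} with Fatou's lemma completes the proof.
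\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Take $h=0$, so that $V=F_q$ and $m_A(0)=p^5\min_{\cQ_A}\KL$. This number does not depend on $Q$, so Lemma~\ref{lem:cost} shows that it converges to $\cE\nu_A$. With \eqref{eq:close}, this proves (i). Profiles exist, so $\cE<\infty$. Lemma~\ref{lem:stab}(b,d) gives $m_{\{1\}}(0)\gtrsim1$, so $\cE>0$, and it also gives (ii). Finally, let $q\in\pm\cQ_A$ have $\KL(q)=O(p^{-5})$. By \eqref{eq:close} and \eqref{eq:sep}, for large $p$ we have $d(q,q_*)\ge\varepsilon$ exactly when $A\ne\emptyset$. So (iii) follows from (i).
\end{proof}

\subsection{Expansion of the Likelihood and Proof of Lemma~\ref{lem:height}}\label{sec:expansion}

\paragraph{The design.}
Since $n/p^5\to\infty$, the Kolmogorov distance between the empirical and true laws of the $X_i$ is at most $p^{-5/2}$ with probability tending to one. We condition on such a design, and all bounds below are uniform over these designs. Identify a function $\phi$ on $I$ with the vector $\sqrt{p/n}\,(\phi(pX_i))_{i\le n}$, and write $\langle\cdot,\cdot\rangle_n$ for the Euclidean inner product on $\mathbb{R}^n$. Then
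\[
\ell(q)=\sqrt N\langle\xi,F_q\rangle_n-\tfrac N2\|F_q\|_n^2 .
\]
Integrating by parts, and counting design points in unit intervals, we obtain
\begin{equation}\label{eq:design}
|\langle\phi,\psi\rangle_n-\langle\phi,\psi\rangle_w|\le p^{-3/2}\|(\phi\psi)'\|_1,\qquad\|\phi\|_n^2\lesssim\sum_{j=1}^p\sup_{[j-1,j]}\phi^2 .
\end{equation}
The first bound is for Lipschitz functions, and the second is for all functions.

\paragraph{The linearized fit.}
Let $\mathcal T_A=\{aD_h:h\in\mathcal H_A\}$. Lemma~\ref{lem:poly}, \eqref{eq:small} and $|a|\asymp r-1$ give $\|rh\|\lesssim\|rD_h'\|\lesssim\|rD_h\|\lesssim\|aD_h\|$. Consequently
\begin{equation}\label{eq:tangent}
\|rh\|+\|rh\|_\infty+\|rD_h\|_\infty+\|(aD_h)'\|\lesssim\|aD_h\| .
\end{equation}
By \eqref{eq:design}, the norms $\|\cdot\|_n$ and $\|\cdot\|$ are equivalent on $\mathcal T_A$. So $\mathcal T_A$ has dimension $p$ as a subspace of $\mathbb{R}^n$, and $\Pi_A$ denotes the orthogonal projection onto it. Define $\hat h\in\mathcal H_A$, $\hat D=D_{\hat h}$ and $\eta\in\mathbb{R}^n$ by
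\[
\Pi_A\xi=\sqrt N\,a\hat D,\qquad\eta=\xi-\Pi_A\xi .
\]
The Gaussian vector $\eta$ is independent of $\hat h$, and $\Var\langle\eta,\phi\rangle_n\le\|\phi\|_n^2$.

By \eqref{eq:tangent}, $\hat h(y)$ and $\hat D(y)$ are centered normal variables with variance $O(N^{-1}r(y)^{-2})$. Hence
\[
\mathbb{E}\|r^{4/5}\hat h\|_6^6+\mathbb{E}\|r^{4/5}\hat D\|_6^6\lesssim N^{-3}\int r^{-6/5}\lesssim N^{-3},
\]
and Lemma~\ref{lem:poly} gives $[\hat h]=O_P(N^{-1/2})$. We work on the event $[\hat h]\le N^{-1/4}$, whose probability tends to one. From now on, $\Delta$, $R$ and $V$ refer to the reference warp $\Gamma_0=\Gamma_*+\hat D$. Completing the square gives the identity
\begin{equation}\label{eq:square}
\ell(q)=\tfrac12\xi^T\Pi_A\xi-\tfrac N2\|F_q-a\hat D\|_n^2+\sqrt N\langle\eta,F_q\rangle_n .
\end{equation}
The next lemma bounds the last term over the whole sector, with no factor depending on the dimension.

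\begin{slemma}\label{lem:noise}
We have $\sup_{q\in\cQ_A}|\langle\eta,F_q\rangle_n|/(1+R^2)=O_P(1)$.
\end{slemma}

\begin{proof}
Put $D=\Gamma_q-\Gamma_*=\hat D+\Delta$ and write $F_q=aD+\rho$. None of the $O_P(1)$ terms below depends on $q$.

\emph{Step 1: the remainder $\rho$.} We have
\[
\rho'=\{g_p'(\Gamma_q)-a\}D'+\{g_p'(\Gamma_q)-a-g_p''(\Gamma_*)D\}\Gamma_*' .
\]
Taylor's formula and Lemma~\ref{lem:stab}(a) give $|\rho|+|\rho'|\lesssim D^2+D'^2\lesssim(1+R^2)r^{-8/5}$. For $y$ in a unit cell $J=[j-1,j)$,
\[
\rho(y)=\int_J\rho+\int_J\rho'(z)\big(z-j+1-1_{\{y<z\}}\big)\,dz .
\]
For $z\in J$ let $\zeta(z)=|\langle\eta,1_J\rangle_n|+|\langle\eta,1_{[j-1,z)}\rangle_n|$. Then $\mathbb{E}\zeta(z)\lesssim1$ by \eqref{eq:design}, and
\[
|\langle\eta,\rho\rangle_n|\le\int\zeta\,(|\rho|+|\rho'|)\lesssim(1+R^2)\int\zeta r^{-8/5}=(1+R^2)\,O_P(1).
\]

\emph{Step 2: a Gaussian process.} Let $\Psi(z)=\langle\eta,ak_z\rangle_n/r(z)$. By \eqref{eq:kernels},
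\[
|a(y)k_z(y)|/r(z)\lesssim(1+|y-z|)^{-2}.
\]
With \eqref{eq:design} and Young's inequality, this gives
\begin{equation}\label{eq:Psi}
\Var\Psi(z)\lesssim1,\qquad\Var\int\Psi\phi\lesssim\|\phi\|^2 .
\end{equation}
On any set $B$, the covariance operator of $\Psi$ thus has bounded norm and trace $O(|B|)$. Since $\Psi$ is Gaussian, $\int_B\Psi^2$ has mean and variance $O(|B|)$. Apply Chebyshev's inequality to $B=\{r\le2^j\}$ and sum over $j\ge0$. This proves the first of the bounds
\begin{equation}\label{eq:dyadic}
\sup_{\lambda\ge1}\frac1\lambda\int_{\{r\le\lambda\}}\Psi^2=O_P(1),\qquad\|r^{-4/5}\Psi\|=O_P(1),
\end{equation}
and the second follows by taking expectations.

\emph{Step 3: cancellation of the linear term.} By definition, $\int r\Psi\phi=\langle\eta,a\,\sU\phi\rangle_n$. We use \eqref{eq:TU} and $\eta\perp\mathcal T_A$ twice. First, $\int D'=0$, so $\sT D'\in\mathcal H_A$ and $\int r\Psi D'=\langle\eta,aD\rangle_n$. Second, for every $u\in\Cp$ we have $u-\sT(\bar q_Au)\in\mathcal H_A$, so $\int r\Psi\bar q_Au=0$. Write $q=\bar q_A+\hat h+v$ and $\phi_0=\bar q_A^2-q_*^2+\hat h^2$. Expanding $D'=q^2-q_*^2$, we find
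\begin{equation}\label{eq:cancel}
\langle\eta,aD\rangle_n=\int r\Psi\phi_0+\int r\Psi\,(2\hat hv+v^2).
\end{equation}
Here $|\phi_0|\lesssim r^{-8/5}$, so $\|r\phi_0\|\lesssim1$. Conditioning on $\hat h$, which is independent of $\Psi$, and using \eqref{eq:Psi}, we see that the first integral is $O_P(1)$.

\emph{Step 4: the quadratic term.} Let $e=q^2-(\bar q_A+\hat h)^2=\Delta'-\phi_0$, and let $\lambda=C(1+R)$ with $C$ large. Then $\|re\|+\|re\|_\infty\le\lambda$ by Lemma~\ref{lem:stab}(a). On $\{r\ge\lambda\}$ we have $s_Aq>0$ by Lemma~\ref{lem:stab}(c), and $s_A(\bar q_A+\hat h)\ge c$ by \eqref{eq:ref}. Hence $|v|\lesssim|e|\le\lambda/r$ there, and
\[
\int_{\{r\ge\lambda\}}r|\Psi|\,|2\hat hv+v^2|\lesssim\lambda\int|re|\,r^{-4/5}|\Psi|\le\lambda^2\|r^{-4/5}\Psi\| .
\]
Everywhere $q^2\lesssim1+|e|$, so $|2\hat hv+v^2|\lesssim1+|e|$. Therefore
\[
\int_{\{r<\lambda\}}r|\Psi|\,|2\hat hv+v^2|\lesssim\Big(\int_{\{r<\lambda\}}\Psi^2\Big)^{1/2}\big(\lambda^{3/2}+\|re\|\big).
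\]
By \eqref{eq:dyadic}, both bounds are $\lambda^2O_P(1)$. Together with \eqref{eq:cancel} and Step~1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:height}]
The difference $F_q-a\hat D-V=g_p(\Gamma_0)-g_p(\Gamma_*)-a\hat D$ is bounded by $C\hat D^2$, so its norm $\|\cdot\|_n$ is $O(N^{-1/2})$. By \eqref{eq:design} and Lemma~\ref{lem:stab}(d), $\|V\|_n^2=\|V\|_w^2+O(p^{-3/2}R^2)$ and $R\asymp\|V\|_w$. Inserting these bounds and Lemma~\ref{lem:noise} in \eqref{eq:square}, we obtain, uniformly over $q\in\cQ_A$,
\begin{equation}\label{eq:expansion}
\frac{\frac12\xi^T\Pi_A\xi-\ell(q)}{N}=\tfrac12\|V\|_w^2+o_P(1)\,(1+\|V\|_w^2).
\end{equation}
Lemma~\ref{lem:cost} holds along every sequence with $[h]\to0$, so it holds uniformly over $[h]\le N^{-1/4}$. In particular, $m_A(\hat h)$ is bounded. Minimizing \eqref{eq:expansion} over $\cQ_A$ gives $m_A(\hat h)+o_P(1)$, and the claim follows from Lemma~\ref{lem:cost}.
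\end{proof}

\subsection{Proof of Lemma~\ref{lem:hs}}

Let $\bar\Pi_A$ be the orthogonal projection in $L^2(I)$ onto $\sqrt w\,\mathcal T_A$. Let $P$ and $P^c$ be the projections onto the sine and cosine polynomials of degree at most $p$, and put $P_A=s_APs_A$.

\emph{Step 1: removing the design.} Consider two of the spaces $\mathcal T_A$, possibly built from different profiles, with bases that are orthonormal for $\langle\cdot,\cdot\rangle_w$. By \eqref{eq:design} and \eqref{eq:tangent}, the empirical Gram matrices $G_{11},G_{22}$ and the cross matrix $G_{12}$ are within $O(p^{-3/2})$ of their population versions in operator norm. The trace of the product of the two empirical projections is $\tr(G_{11}^{-1}G_{12}G_{22}^{-1}G_{12}^T)$. It is therefore within $O(p^{-1/2})$ of its population version. Thus any fixed linear combination of the $\Pi_A$ has the same Hilbert--Schmidt norm, up to $o(1)$, as that combination of the $\bar\Pi_A$.

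\emph{Step 2: $\|\bar\Pi_A-P_A\|_{\HS}=O(1)$.} Put $\tilde a=\sqrt w\,a$, and let $\tilde aD_{h_1},\dots,\tilde aD_{h_p}$ be an orthonormal basis of $\sqrt w\,\mathcal T_A$. Applying \eqref{eq:tangent} to linear combinations of the $h_i$ gives
\begin{equation}\label{eq:christoffel}
\sum_{i=1}^p\{h_i(y)^2+D_{h_i}(y)^2\}\lesssim r(y)^{-2}.
\end{equation}
The function $\phi_i=s_A\tilde aD_{h_i}$ vanishes at $0$ and $p$. It is Lipschitz, because $\tilde a$ vanishes at the jumps of $s_A$. Both projections have rank $p$, so
\[
\|\bar\Pi_A-P_A\|_{\HS}^2=2\sum_i\|(1-P)\phi_i\|^2\le\frac2{\pi^2}\sum_i\|(1-P^c)\phi_i'\|^2 .
\]
Now
\[
\phi_i'=s_A\tilde a'D_{h_i}+2\tilde a(s_A\bar q_A-q_*)h_i+2\tilde aq_*h_i .
\]
Since $\tilde a'$ is bounded, the first two terms contribute $O(1)$ by \eqref{eq:ref} and \eqref{eq:christoffel}.

For the third term, let $\Lambda(y)=p\prod_{k=1}^M\{\cos(\pi y/p)-\cos(\pi t_k)\}$. The function $g'\circ\gamma_*$ is $C^2$ and vanishes at the $t_k$. Hence $\tilde aq_*=\psi(\cdot/p)\Lambda$ for a fixed Lipschitz function $\psi$ on $[0,1]$. As $|\Lambda|\lesssim r$, the map $\tilde aD_h\mapsto\Lambda h\in\mathcal C_{p+M}$ has bounded operator norm by \eqref{eq:tangent}. It remains to bound the Hilbert--Schmidt norm of $u\mapsto(1-P^c)(\psi u)$ on $\mathcal C_{p+M}$. Let $\psi_m=\int_0^1\psi(x)\cos(m\pi x)\,dx$. In the cosine basis, the squared norm is at most a constant times
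\[
\sum_{j>p}\ \sum_{0\le l\le p+M}(\psi_{j-l}^2+\psi_{j+l}^2)\lesssim\sum_{m\in\mathbb{Z}}(|m|+M)\psi_m^2 .
\]
This is finite because $\psi$ is Lipschitz. As $P_A$ does not depend on the profile, Steps 1 and 2 prove the last claim of the lemma.

\emph{Step 3: the logarithm.} Return to the variable $x\in[0,1]$. The kernel of $P$ is
\[
P(x,x')=\mathcal D(x-x')-\mathcal D(x+x'),\qquad\mathcal D(u)=\frac{\sin((p+\frac12)\pi u)}{2\sin(\pi u/2)},
\]
and $|P(x,x')|\le1/|x-x'|$. The kernel of $P_{\{k\}}-P$ is $-2P(x,x')$ if $t_k$ lies between $x$ and $x'$, and zero otherwise. Near $(t_k,t_k)$,
\[
P(x,x')=\frac{\sin((p+\frac12)\pi(x-x'))}{\pi(x-x')}+O(1).
\]
So, for a small fixed $\epsilon$,
\[
\|P_{\{k\}}-P\|_{\HS}^2=8\int_0^\epsilon u\,\frac{\sin^2((p+\frac12)\pi u)}{\pi^2u^2}\,du+O(1)=\frac4{\pi^2}\log p+O(1).
\]
If two different stationary points lie between $x$ and $x'$, then $P(x,x')=O(1)$. Hence the Hilbert--Schmidt inner product of $P_{\{k\}}-P$ and $P_{\{l\}}-P$ is $O(1)$ for $k\ne l$. The kernel of $P_A-P-\sum_{k\in A}(P_{\{k\}}-P)$ is supported on such pairs, so it is bounded. With Steps 1 and 2, this proves both displayed claims. \qed

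\subsection{Proofs of Theorems~\ref{thm:modes} and~\ref{thm:mle}}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
(i) By \eqref{eq:expansion}, every maximizer $\hat q_A$ has $\frac12\|V\|_w^2=m_A(\hat h)+o_P(1)$. So $R\le C$ with probability tending to one, and \eqref{eq:close} applies. For $A=\emptyset$ we have $\nu_A=0$, so $R=o_P(1)$ and $\|\hat q_\emptyset^2-q_*^2\|_\infty=o_P(1)$. Then $\hat q_\emptyset$ has no zero with probability tending to one. It is nonnegative at $x_0$, so it converges uniformly to $q_*$.

(iii) Form the matrices $B_k$ with one fixed profile, and put
\[
Z_{n,k}=\frac{\pi\,\xi^TB_k\xi}{2\sqrt{2\log p}} .
\]
For $\alpha\ne0$, the symmetric matrix $\sum_k\alpha_kB_k$ has trace zero and bounded operator norm. Its quadratic form in $\xi$ is a sum of independent centered $\chi_1^2$ variables with bounded weights. By Lemma~\ref{lem:hs}, the variance of this sum is $(8/\pi^2+o(1))|\alpha|^2\log p$. Lyapunov's theorem and the Cram\'er--Wold device give the normal limit of $(Z_{n,k})_k$.

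A matrix with trace zero and bounded Hilbert--Schmidt norm has quadratic form $O_P(1)$. So Lemma~\ref{lem:hs} shows that, for the projections built from any profile $Q$,
\[
\tfrac12\xi^T(\Pi_A-\Pi_\emptyset)\xi=\frac{\sqrt{2\log p}}\pi\sum_{k\in A}Z_{n,k}+O_P(1).
\]
By Lemma~\ref{lem:height}, the remainder in \eqref{eq:heights} is at most $N\{(E(Q)-\cE)\nu_A+o_P(1)\}$ in absolute value. The remainder does not depend on $Q$, and $E(Q)-\cE$ can be made arbitrarily small.

(ii) On $\cW\cap\cQ_A$ we have $\|V\|_w\gtrsim p$ by Lemma~\ref{lem:stab}(b,d). So \eqref{eq:expansion} and Lemma~\ref{lem:height} give $\ell\le L_A-cNp^2$ there, with probability tending to one. By (iii), the numbers $L_A$ differ by $O_P(N+\sqrt{\log p})=o_P(Np^2)$. Since $\ell(-q)=\ell(q)$ and $Np^2=n/p^3$, the claim follows.
\end{proof}

To count stationary points, we must exclude the possibility that a zero of $\hat q$ falls exactly on a fitted extremum. We use the original variable $x$.

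\begin{slemma}\label{lem:generic}
Let $p\ge2$ and $n\ge2p+M$. Almost surely, no critical point $q$ of $\ell$ on $\Sp$ vanishes at any of the points $\gamma_q^{-1}(b_k)$.
\end{slemma}

\begin{proof}
The set $\{(x,q)\in(0,1)\times\Sp:q(x)=0\}$ is a connected analytic manifold of dimension $p$. On it, $\gamma_q(x)$ is analytic and tends to zero with $x$, so the level sets $\{\gamma_q(x)=b_k\}$ have measure zero. The union $\mathcal N$ of their projections to $\Sp$ then has measure zero.

Condition on distinct design points in $(0,1)$. The $C^2$ map $\iota(q)=(f_q(X_i))_{i\le n}$ has derivative $(2g'(\gamma_q(X_i))\int_0^{X_i}qh)_{i\le n}$ in a direction $h\perp q$. The factor $g'(\gamma_q(X_i))$ vanishes for at most $M$ indices. For $h\ne0$, the integral is a nonzero sine polynomial of degree at most $2p$, so it vanishes for at most $2p-1$ indices. Thus $\iota$ is an immersion, and its normal bundle is a $C^1$ manifold of dimension $n$. The part of the bundle over $\mathcal N$ is null, and so is its image under $(q,v)\mapsto\iota(q)+v$. If $\ell$ has a critical point in $\mathcal N$, then $(Y_1,\dots,Y_n)$ lies in this image.
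\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
(i) The set $\hat A$ maximizes $L_A$. If $\tau=\infty$, dividing \eqref{eq:heights} by $N$ shows that $\mathbb{P}(\hat A=\emptyset)\to1$. If $\tau<\infty$, then jointly over $A$,
\[
\frac{\pi(L_A-L_\emptyset)}{\sqrt{2\log p}}\ \Rightarrow\ \sum_{k\in A}\Big(Z_k-\frac{\pi\cE\nu_k\tau}{\sqrt2}\Big),
\]
where the $Z_k$ are independent standard normal variables. The limit almost surely has the unique maximizer $\{k:Z_k>\pi\cE\nu_k\tau/\sqrt2\}$, and the continuous mapping theorem applies.

(ii) Each of the three events differs from $\{\hat A=\emptyset\}$ by a set of probability tending to zero. For the first, use Theorem~\ref{thm:modes}(i) and \eqref{eq:sep}. For the second, $\hat q_\emptyset$ is strictly positive with probability tending to one, whereas every element of another sector has a zero in $(0,1)$. For the third, the zeros of $f_{\hat q}'=g'(\gamma_{\hat q})\hat q^2$ are the $M$ points $\gamma_{\hat q}^{-1}(b_k)$ and the zeros of $\hat q$. These two sets are almost surely disjoint by Lemma~\ref{lem:generic}.

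(iii) The limit in (ii) equals one exactly when $\tau=\infty$. Passing to subsequences, we conclude that the MLE is consistent if and only if $p^5\sqrt{\log p}=o(n)$. This is equivalent to the stated condition: both hold along indices with $p\le n^{1/6}$, and along the others $\log p\asymp\log n$.
\end{proof}

\end{document}
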